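# A Bandwidth Plateau and a KPZ Limit Law for Isotonic Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric modal regression can be carried out by empirical risk minimization with a kernel loss whose bandwidth $\sigma$ tends to zero. The known upper bounds suggest that $\sigma$ must be tuned to balance bias against variance. We determine the exact asymptotic behavior of this estimator when the hypotheses are monotone step functions, and find no such trade-off over a polynomially wide range of bandwidths. Whenever $n^{-1/3}\sqrt{\log n}\ll\sigma\ll n^{-1/6}$, the error at a point has exact order $n^{-1/6}$. Its limit distribution, including the scale constant, does not depend on $\sigma$. The limit belongs to the Kardar–Parisi–Zhang (KPZ) universality class: it is the ground state of the directed landscape in a quadratic well. We prove that this ground state exists, is unique, and has symmetric, atomless marginals. This yields asymptotically exact confidence intervals that require no estimate of a nuisance parameter.

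## 1 Introduction

Let $\mathbf z=\{(X_i,Y_i)\}_{i=1}^n$ be independent observations from the model
$$Y=f^\star(X)+\epsilon,\qquad \mathsf{mode}(\epsilon\mid X)=0.$$
The noise may be skewed or heavy-tailed, and its law may vary with $X$. Feng, Fan and Suykens (2020) proposed to learn $f^\star$ by
$$f_{\mathbf z,\sigma}\in\arg\max_{f\in\mathcal H}\mathcal R_n^\sigma(f),\qquad \mathcal R_n^\sigma(f)=\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{Y_i-f(X_i)}{\sigma}\Big),\tag{1.1}$$
where $\phi$ is a smoothing kernel and $\mathcal H$ is a nonparametric class. They asked how the performance of such an estimator should be assessed and how its tuning parameters should be selected. We study both questions through the exact distribution of the error.

### 1.1 The Role of the Bandwidth

Standard reasoning says that a small bandwidth is costly. For a class whose entropy at scale $\varepsilon$ is of order $1/\varepsilon$, as for monotone functions, the best $L^2$ error bound of Feng, Fan and Suykens is $n^{-2/13}$. At $\sigma=n^{-1/4}$ their bound deteriorates to $n^{-3/32}$.

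A local calculation points the same way. A single jump of height $\sigma$ in a step function can be located with error of order $(n\sigma^3)^{-1/3}$. This balances the rounding error $\sigma$ only at $\sigma=n^{-1/6}$.

These calculations ignore the interaction between neighboring jumps. We show that the interaction exactly compensates for the additional noise.

### 1.2 Historical Notes

Sager and Thisted (1982) introduced isotonic modal regression, proved consistency, and gave a dynamic programming algorithm. Normal limits are known for linear modal regression (Kemp and Santos Silva, 2012; Yao and Li, 2014). Chen et al. (2016) developed inference based on kernel density estimates. The cube-root limit of Chernoff (1964), placed in a general setting by Kim and Pollard (1990), arises for the quantile-based estimator of Ota, Kato and Hara (2019). We know of no limit distribution for (1.1) over a nonparametric class.

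Our analysis draws on the theory of increasing subsequences. Deuschel and Zeitouni (1995) found their limiting curves, Baik, Deift and Johansson (1999) their length fluctuations, and Johansson (2000) their transversal exponent. Dauvergne, Ortmann and Virág (2022), cited below as DOV, constructed the directed landscape as the limit of Brownian last passage percolation. Dauvergne and Virág (2021) extended the convergence to other models. Infinite optimal paths have also been studied for the randomly forced Burgers equation (Hoang and Khanin, 2003; Bakhtin, Cator and Khanin, 2014).

### 1.3 Objectives and Contributions

Our objective is an exact asymptotic theory for (1.1) in the isotonic setting.

- We find the local limit of the estimator as a process (Theorem 2). To our knowledge, it is the first regression estimator with a limit law given by the directed landscape.
- We show that the rate, the scale constant and the limit law are the same for all $\sigma=n^{-\theta}$ with $1/6<\theta<1/3$.
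- We construct the limit process (Theorem 1) and derive confidence intervals (Corollary 3).

### 1.4 Structure of the Paper

Section 2 formulates the problem and states the results. Section 3 studies optimal paths in a quadratic well. Section 4 identifies the estimator with such a path, and Section 5 concludes. Table 1 lists the main notation.

| notation | meaning |
|---|---|
| $\delta_n,\ \ell_n$ | vertical and horizontal scales of the error |
| $N$ | number of grid levels crossed over a distance $\ell_n$ |
| $\mathcal L,\ \mathcal L_N$ | the directed landscape and its Brownian approximation |
| $W$ | weight of a path: length minus potential |
| $\Gamma$ | the limit process |

*Table 1: Main notation.*

## 2 A Limit Theory for Isotonic Modal Regression

### 2.1 Formulating the Problem

Let $\phi\ge0$ be bounded and symmetric, vanish outside $(-1/2,1/2)$, and satisfy $\int\phi=1$. The naive, triangular and Epanechnikov kernels qualify after rescaling.

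Fix $M>0$. Let $\mathcal H$ consist of the nondecreasing, left-continuous functions from $[0,1]$ to $\sigma\mathbb Z\cap[-M,M]$, and let $f_{\mathbf z,\sigma}$ be any measurable choice of maximizer in (1.1).

With the naive kernel, this is the zero–one criterion of Sager and Thisted applied to rounded responses. In general, each observation contributes to at most one level. Thus (1.1) asks for a heaviest nondecreasing subsequence, and it can be solved exactly in $O(n\log n)$ operations.

**Assumption 1.** The pair $(X,Y)$ has a continuous density $p$ on $[0,1]\times\mathbb R$. Each $p(x,\cdot)$ has a unique global maximizer $f^\star(x)\in(-M,M)$, and $f^\star$ is continuous and nondecreasing.

**Assumption 2.** For a given $x_0\in(0,1)$, the density $p$ is $C^2$ near $(x_0,f^\star(x_0))$ and $f^\star$ is $C^2$ near $x_0$. The following constants are positive:
$$a=p(x_0,f^\star(x_0)),\qquad b=(f^\star)'(x_0),\qquad \kappa=-\partial_y^2p(x_0,f^\star(x_0)).$$

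No moment condition is imposed, and secondary modes are allowed.

### 2.2 The Limit Process

The directed landscape is a random continuous function $\mathcal L(x,s;y,t)$ of two positions $x,y$ and two times $s<t$. It assigns to a continuous path $\gamma:[s,t]\to\mathbb R$ the *length*
$$\mathcal L(\gamma)=\inf_{s=t_0<\dots<t_m=t}\ \sum_{i=1}^m\mathcal L(\gamma(t_{i-1}),t_{i-1};\gamma(t_i),t_i)\in[-\infty,\infty).$$
Define the *weight* of the path by
$$W(\gamma)=\mathcal L(\gamma)-\int_s^t\gamma(r)^2\,dr.$$
A path is *optimal* if it maximizes the weight among paths with the same endpoints. A *ground state* is a continuous $\pi:\mathbb R\to\mathbb R$ that is optimal on every compact interval. It is *tempered* if $\pi(t)=o(t^2)$ as $|t|\to\infty$.

**Theorem 1.** Almost surely there is exactly one tempered ground state $\Gamma$. The process $\Gamma$ is stationary. The law of $\Gamma(0)$ is symmetric about zero, has no atoms, and has moments of all orders.

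### 2.3 The Bandwidth Plateau

Put
$$\delta_n=\Big(\frac{16\,ab\,\|\phi\|_2^2}{\kappa^2n}\Big)^{1/6},\qquad \ell_n=\frac\sigma b\Big(\frac{\delta_n}{2\sigma}\Big)^{3/2}\asymp(\sqrt n\,\sigma)^{-1/2}.$$
The bandwidth does not appear in $\delta_n$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $\sigma=\sigma_n$ satisfies
$$n^{1/6}\sigma\to0,\qquad n^{1/3}\sigma/\sqrt{\log n}\to\infty.\tag{2.1}$$
Then the samples can be coupled with $\Gamma$ so that, for every $T>0$,
$$\sup_{|t|\le T}\Big|\frac{(f^\star-f_{\mathbf z,\sigma})(x_0+\ell_nt)}{\delta_n}-\Gamma(t)\Big|\to0\quad\text{in probability}.$$
In particular, $(f_{\mathbf z,\sigma}(x_0)-f^\star(x_0))/\delta_n$ converges in distribution to $\Gamma(0)$.

Theorems 1 and 2 are proved in Sections 3.5 and 4.2. The interval in the next corollary is the convex hull interval of Kuchibhotla, Balakrishnan and Wasserman (2024).

**Corollary 3.** Suppose that Assumptions 1 and 2 hold.

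(i) For $1/6<\theta_1<\theta_2<1/3$,
$$\sup_{n^{-\theta_2}\le\sigma\le n^{-\theta_1}}\ \sup_{z\in\mathbb R}\Big|\mathbb P\big(f_{\mathbf z,\sigma}(x_0)-f^\star(x_0)\le\delta_nz\big)-\mathbb P(\Gamma(0)\le z)\Big|\to0.$$

(ii) Fix $m\ge2$ and compute the estimator on $m$ disjoint subsamples of size $\lfloor n/m\rfloor$, with any $\sigma$ satisfying (2.1). The interval spanned by the $m$ estimates at $x_0$ has length $O_{\mathbb P}(n^{-1/6})$. It contains $f^\star(x_0)$ with probability tending to $1-2^{1-m}$.

*Proof.* Theorem 2 applies to every sequence of bandwidths in the range of (i), and the limiting distribution function is continuous. This gives (i). In (ii), the estimates are independent, and each falls on either side of $f^\star(x_0)$ with probability tending to $1/2$. ∎

## 3 Optimal Paths in a Quadratic Well

This section has three building blocks. Optimal paths stay near the bottom of the well, their limits are ground states, and the tempered ground state is unique. Here $x,y$ denote positions, and $c,C$ denote positive absolute constants.

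### 3.1 The Brownian Model and the Results We Quote

Let $(B_k)_{k\in\mathbb Z}$ be independent two-sided standard Brownian motions, and let $N\ge24^3$ be an integer. Times range over $N^{-1}\mathbb Z$. A *path* on $[s,t]$ is a function $\gamma$ of these times for which
$$\tau_k=k+2N^{2/3}\gamma(k/N)$$
is nondecreasing in $k$. Its length is
$$\mathcal L_N(\gamma)=N^{-1/3}\sum_{Ns<k\le Nt}\big[B_k(\tau_k)-B_k(\tau_{k-1})-1-(\tau_k-\tau_{k-1})\big].\tag{3.1}$$
Let $\mathcal L_N(x,s;y,t)$ be the maximal length of a path from $(x,s)$ to $(y,t)$, or $-\infty$ if there is none. A path attaining this value is a *geodesic*. We also allow $N=\infty$, meaning $\mathcal L_\infty=\mathcal L$ with real times and continuous paths.

We use the following facts from DOV.

**(F1)** The landscape satisfies $\mathcal L(x,r;y,t)=\max_z[\mathcal L(x,r;z,s)+\mathcal L(z,s;y,t)]$ for $r<s<t$, and is independent over disjoint time intervals. Almost surely, geodesics exist between all pairs of points. The law of $\mathcal L$ is invariant under shifts of space and time, and equals that of $\mathcal L(-y,-t;-x,-s)$ and of $\lambda^{-1/3}\mathcal L(\lambda^{2/3}x,\lambda s;\lambda^{2/3}y,\lambda t)$. The variable $\mathcal L(0,0;0,1)$ has the GUE Tracy–Widom law, which has all moments and mean less than $-1$.

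**(F2)** (A consequence of Corollary 10.7.) There are identically distributed $\xi_j$ with all moments finite such that, for $j\le s<t\le j+1$ and all $x,y$,
$$\big|\mathcal L(x,s;y,t)+(y-x)^2/(t-s)\big|\le\xi_j(1+|x|+|y|)^{3/4}.$$

**(F3)** (Theorem 1.5, after Brownian scaling.) There is a coupling in which $\mathcal L_N\to\mathcal L$ locally uniformly on $\{s<t\}$, in probability. DOV use one additional Brownian line, which is immaterial because $\mathcal L$ is continuous.

**(F4)** (Theorem 2.5; see also Baryshnikov, 2001, and Ledoux and Rider, 2010.) Let $G_m$ be the maximum of $\sum_{k=1}^m[B_k(\tau_k)-B_k(\tau_{k-1})]$ over $0=\tau_0\le\dots\le\tau_m=1$. Then every absolute moment of $\chi_m=m^{1/6}(G_m-2\sqrt m)$ is bounded uniformly in $m$.

Set $q=\lfloor N^{1/3}/8\rfloor$, with $q=\infty$ if $N=\infty$, and
$$w(t)=|t|\min\{|t|,q\}.$$
A *potential with error* $\varepsilon\le1/2$ is a function $V$ satisfying
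$$|V(t,z)-z^2|\le\varepsilon\,(1+z^2+w(t)^2).\tag{3.2}$$
It may depend on the Brownian motions in any way. The weight of a path on $[s,t]$ is
$$W(\gamma)=\mathcal L_N(\gamma)-N^{-1}\sum_{Ns\le k<Nt}V(k/N,\gamma(k/N)).$$
For $N=\infty$ we use the weight of Section 2.2 and set $\varepsilon=0$. Weights add under concatenation, so restrictions of optimal paths are optimal.

### 3.2 Estimates on a Unit Time Interval

The first lemma turns the one-point bound (F4) into a uniform bound. It combines the device of extending a path to fixed endpoints (see Basu, Sidoravicius and Sly, 2014) with the iterated maximal inequality of Cairoli (1970).

**Lemma 4.** There are random variables $\xi_j\ge1$, depending on $N$, with $\sup_{N,j}\mathbb E\xi_j^r<\infty$ for every $r$, such that the following holds. For all times $j\le s<t\le j+1$, all $x,y$, and all real $0\le\alpha\le q$,
$$\mathcal L_N(x,s;y,t)\le\xi_j(1+|x|+|y|+\alpha)^{3/4}-\alpha|y-x|+2\alpha^2(t-s).\tag{3.3}$$
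For integers $x,y$ with $|y-x|\le q$, and for all real $x,y$ if $N=\infty$,
$$\mathcal L_N(x,j;y,j+1)\ge-2(y-x)^2-\xi_j(1+|x|+|y|)^{3/4}.\tag{3.4}$$

*Proof.* For $N=\infty$ both bounds follow from (F2). Let $N<\infty$ and, by stationarity, $j=0$. Define
$$\Psi(\beta)=N^{2/3}\big(\sqrt{1+2\beta N^{-1/3}}-1\big)^2,\qquad\beta\ge-N^{1/3}/2.$$
This function is convex, $\Psi(0)=\Psi'(0)=0$, and $1\le\Psi''\le4$ on $[-q-1,q+1]$. By Brownian scaling, if the slope $\beta=(y-x)/(t-s)$ is in its domain, then
$$\mathcal L_N(x,s;y,t)\overset d=-(t-s)\Psi(\beta)+(t-s)^{1/3}(1+2\beta N^{-1/3})^{1/2}\chi_{N(t-s)}.\tag{3.5}$$
Bound (3.4) follows from (F4) by summing high moments over $x,y\in\mathbb Z$.

For (3.3), suppose that the left side is finite. Now let $\beta=\pm\alpha$ have the sign of $y-x$. Let $x'$ and $y'$ be integers nearest to $x-\beta(s+1)$ and $y+\beta(2-t)$. The segments from $(x',-1)$ to $(x,s)$ and from $(y,t)$ to $(y',2)$ have slopes $\beta_1,\beta_2$ within $1/2$ of $\beta$. By concatenation,
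$$\mathcal L_N(x,s;y,t)\le\mathcal L_N(x',-1;y',2)-\mathcal L_N(x',-1;x,s)-\mathcal L_N(y,t;y',2).$$
Condition on the $\sigma$-field $\mathcal F_{s,t}$ generated by $B_k$ with $Ns<k\le Nt$. The left side is measurable for it, and the last two terms are independent of it. Put $\bar\beta=(y'-x')/3$ and $Z_{x'y'}=|\mathcal L_N(x',-1;y',2)+3\Psi(\bar\beta)|$. By (3.5),
$$\mathcal L_N(x,s;y,t)\le\mathbb E[Z_{x'y'}\mid\mathcal F_{s,t}]+C-3\Psi(\bar\beta)+(s+1)\Psi(\beta_1)+(2-t)\Psi(\beta_2).$$
The tangent to $\Psi$ at $\beta$ lies below $\Psi$ at $\bar\beta$, and is within $1/2$ of $\Psi$ at $\beta_1$ and $\beta_2$. Hence the last three terms sum to at most
$$C-\Psi'(\beta)(y-x)+(t-s)\big(\beta\Psi'(\beta)-\Psi(\beta)\big)\le C-\alpha|y-x|+2\alpha^2(t-s).$$

It remains to bound $Z^*_{x'y'}=\max_{s<t}\mathbb E[Z_{x'y'}\mid\mathcal F_{s,t}]$. By independence, conditioning on $\mathcal F_{s,t}$ amounts to conditioning first on $\mathcal F_{-\infty,t}$ and then on $\mathcal F_{s,\infty}$. Two applications of Doob's inequality and (3.5) give, for $r\ge2$,
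$$\|Z^*_{x'y'}\|_r\le4\|Z_{x'y'}\|_r\le C_r(1+|x'|+|y'|)^{1/2}.$$
Summing $r$-th moments with $r>8$ shows that $\sup_{x',y'}Z^*_{x'y'}(1+|x'|+|y'|)^{-3/4}$ has uniformly bounded moments. Since $|x'|+|y'|\le|x|+|y|+4\alpha+1$, (3.3) follows. ∎

Write $e_j=\xi_j^8+\varepsilon w(j)^2$, and let $z_+$ and $z_-$ denote the positive and negative parts of $z$.

**Lemma 5.** (a) Every path on $[j,j+1]$ satisfies
$$W(\gamma)\le Ce_j-c\big(\gamma(j)_+^2+\gamma(j+1)_-^2\big).$$
If $N=\infty$, then also $W(\gamma)\le Ce_j-c\max\gamma^2$.

(b) For $x,y$ as in (3.4), a geodesic from $(x,j)$ to $(y,j+1)$ satisfies $W(\gamma)\ge-C(e_j+x^2+y^2)$.

(c) For every $K$ there is a $K'$, independent of $N$, with the following property. Let $s<t\le s+K$ be integers, and suppose that $\xi_j\le K$ for $s\le j<t$. If a path on $[s,t]$ has $|\gamma(s)|\le K$ and $\mathcal L_N(\gamma)\ge-K$, then $\max|\gamma|\le K'$, and for all times $s',t'$,
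$$|\gamma(t')-\gamma(s')|\le K'\big(\alpha^{-1/4}+\alpha|t'-s'|\big),\qquad1\le\alpha\le q.$$

(d) Paths on a common interval satisfy $W(\gamma\vee\rho)+W(\gamma\wedge\rho)=W(\gamma)+W(\rho)$.

*Proof.* Let $\gamma$ be a path on $[j,j+1]$, with $A=\max|\gamma|$ and $A_0=\min|\gamma|$. Cutting it at times $s'<t'$ and applying (3.3) to the pieces gives
$$\mathcal L_N(\gamma)\le3\xi_j(1+2A+\alpha)^{3/4}-\alpha|\gamma(t')-\gamma(s')|+2\alpha^2(t'-s').\tag{3.6}$$

(a) By (3.2), the potential of $\gamma$ is at least $A_0^2/2-Ce_j$. If $A_0\ge A/2$, use (3.6) with $\alpha=0$. Otherwise choose $s',t'$ with $|\gamma(t')-\gamma(s')|\ge A/2$, and take $\alpha=\min\{A/8,q\}$. The last two terms of (3.6) then sum to at most $-w(A)/32$. In both cases Young's inequality gives
$$W(\gamma)\le Ce_j-c\big(w(A)+A_0^2\big).$$
This settles $N=\infty$. For finite $N$, put $h=\gamma(j)_+$. If $h\le N^{1/3}$, then $w(A)\ge h^2/16$. If $h>N^{1/3}$, then $A_0\ge h/2$, because a path cannot decrease by more than $N^{1/3}/2$ in unit time. The same argument applies to $\gamma(j+1)_-$.

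(b) Use (3.6) with $s'=j$, with $t'$ a time where $|\gamma|=A$, and with $\alpha=\max\{1,|y-x|\}$. Comparison with (3.4) gives $A\le|x|+4\alpha+4\xi_j(2+4A)^{3/4}$. Thus $A\le C(|x|+|y|+\xi_j^4)$. Now apply (3.2) and (3.4).

(c) Let $A$ be the maximum of $|\gamma|$ on $[s,t]$. Summing (3.6) with $\alpha=1$ over the unit intervals bounds the sum of their oscillations. Hence
$$A\le2K+K\big(3K(2+2A)^{3/4}+2\big),$$
which bounds $A$. Next use the given $\alpha$ on one unit interval and $\alpha=0$ on the others. For $s',t'$ in that interval,
$$\alpha|\gamma(t')-\gamma(s')|\le K+3K^2(1+2A+\alpha)^{3/4}+2\alpha^2|t'-s'|.$$
Divide by $\alpha$. For general $s',t'$, add at most $K$ such bounds.

(d) For finite $N$, the weight is a sum of functions of the individual $\tau_k$, so the identity is immediate. For $N=\infty$, refine any partition by inserting a crossing time in every cell at whose ends $\gamma-\rho$ has opposite signs. The partition sums for $\gamma\vee\rho$ and $\gamma\wedge\rho$ then contain together the same terms as those for $\gamma$ and $\rho$. Since partition sums decrease under refinement, the identity holds for lengths. It holds pointwise for the potential. ∎

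We record a consequence of (d). If $\pi$ is optimal and $\rho\ge\pi$ at both ends of the interval, then $\pi\wedge\rho$ has the endpoints of $\pi$. Therefore
$$W(\pi\vee\rho)\ge W(\rho).\tag{3.7}$$

### 3.3 Towards Localization

Define $\Xi_i=\sum_j\xi_j^8(1+|j-i|)^{-2}$. Each of its moments is bounded uniformly in $i$ and $N$.

**Lemma 6.** There are absolute constants $\varepsilon_0>0$ and $J$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $r_-\le-J$ and $r_+\ge J$ be integers. If $\pi$ is optimal on $[r_-,r_+]$ and $|\pi(r_\pm)|\le\varepsilon_0w(r_\pm)$, then $|\pi(0)|\le C\Xi_0^3$.

*Proof.* Put $h_j=\pi(j)_+$. For a small $\eta$ chosen below, set $J=\lceil1/\eta\rceil$ and $\varepsilon_0=\eta^3$. Let $t$ be the least integer $j\ge J$ with $h_j\le\eta w(j)$. Let $s$ be the greatest integer $j\le-J$ with the same property. Both exist in $[r_-,r_+]$. Put $T=\max\{t,-s\}$.

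Let $\rho$ be a concatenation of geodesics through the points
$$\rho(j)=\max\big\{0,\ \lceil h_s\rceil-q(j-s),\ \lceil h_t\rceil-q(t-j)\big\},\qquad s\le j\le t,$$
where $\infty\cdot0=0$. Both $\lceil h_s\rceil$ and $\lceil h_t\rceil$ are at most $2\eta w(T)$, and $w(T)\le qT$. Thus
$$\sum_j\rho(j)^2\le8\eta^2w(T)^2(1+2\eta T).$$
In (3.7), bound the left side by Lemma 5(a) and the right side by Lemma 5(b). For an absolute constant $C_1\ge1$, this gives
$$\sum_{s\le j<t}h_j^2\le C_1w(T)^2(\eta^2+\eta^3T+\varepsilon T)+C_1\Xi_0T^2.$$
Choose $\eta=1/(400C_1)$. Since $T\ge1/\eta$ and $\varepsilon\le\eta^3$,
$$\sum_{s\le j<t}h_j^2\le\frac{\eta^2Tw(T)^2}{128}+C_1\Xi_0T^2.\tag{3.8}$$

Suppose that $T\ge2J$. At least $T/4$ integers $j\in(s,t)$ have $|j|\ge T/2$, and for each of them $h_j>\eta w(j)\ge\eta w(T)/4$. The left side of (3.8) is then at least $\eta^2Tw(T)^2/64$. As $w(T)\ge T$, we obtain $T\le C\Xi_0$. This bound also holds when $T<2J$, since $\Xi_0\ge1$.

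Now (3.8) gives $h_0^2\le C\Xi_0^5$. The lower bound on $\pi(0)$ follows in the same way, because the class of paths and Lemma 5(a), (b), (d) are unchanged by $\gamma(t)\mapsto-\gamma(-t)$. ∎

The lemma can be centered at any fixed integer $i$, giving $|\pi(i)|\le C\Xi_i^3$. This only multiplies the error in (3.2) by a constant depending on $i$.

### 3.4 Towards Stability of Optimal Paths

The next lemma concerns fixed realizations.

**Lemma 7.** Let $N_m\to\infty$, or let $N_m=\infty$ for all $m$. Suppose that $\mathcal L_{N_m}\to\mathcal L$ locally uniformly, that each $\xi_j$ stays bounded, and that the errors of the potentials tend to zero. Let $\pi_m$ be optimal on intervals exhausting $\mathbb R$, with $\pi_m(j)$ bounded for each integer $j$. Then a subsequence converges locally uniformly to a ground state of $\mathcal L$.

*Proof.* Work on $[s,t]$ for fixed integers $s<t$. A geodesic between the endpoints of $\pi_m$ has bounded length. By Lemma 5(c) it also has bounded weight. Hence $W(\pi_m)$ is bounded below, and by (3.2) so is $\mathcal L_{N_m}(\pi_m)$. Lemma 5(c), the Arzelà–Ascoli theorem and a diagonal argument give a continuous subsequential limit $\pi$ on $\mathbb R$.

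Fix a partition of $[s,t]$ and round its points to $N_m^{-1}\mathbb Z$. The length of $\pi_m$ is at most its partition sum, which converges to that of $\pi$. Taking the infimum over partitions gives $\limsup W(\pi_m)\le W(\pi)$.

Now let $\gamma$ have finite weight and the same endpoints as $\pi$. Given a partition, let $\gamma_m$ have the endpoints of $\pi_m$, agree with $\gamma$ at the rounded interior partition times, and be a geodesic in between. Such a path exists for large $m$. Its length converges to the partition sum of $\gamma$, which is at least $\mathcal L(\gamma)$.

Thus Lemma 5(c) applies for large $m$, with $K$ independent of the partition. It follows that $\limsup_m\max|\gamma_m-\gamma|$ tends to zero with the mesh. Since $W(\gamma_m)\le W(\pi_m)$, we conclude that $W(\gamma)\le\liminf W(\pi_m)\le W(\pi)$. ∎

### 3.5 Towards Uniqueness of the Ground State

To prove uniqueness, we shift the well and observe that the optimal weight per unit time does not change. Deducing uniqueness from such a perturbation together with monotonicity is an idea from disordered systems (Aizenman and Wehr, 1990).

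*Proof of Theorem 1.* Take $N=\infty$.

**Bounds and existence.** Let $\pi$ be a ground state with $\pi(j)=o(j^2)$ along the integers. Lemma 6 and Lemma 5(a), (b) give
$$\max_{[i,i+1]}|\pi|\le C\Xi_i^3.\tag{3.9}$$
By the Borel–Cantelli lemma, the right side is almost surely $o(|i|^{1/4})$. In particular, $\pi$ is tempered.

Length is an infimum of continuous functionals, so $W$ is upper semicontinuous. By Lemma 5(c), optimal paths therefore exist between any endpoints at integer times. Apply Lemmas 6 and 7 to optimal paths from $(0,-m)$ to $(0,m)$. This produces a tempered ground state.

**Uniqueness.** Let $U(x;s,t)$ be the maximal weight from $(x,s)$ to $(x,t)$. For integer times, $U(0;s,t)$ is superadditive, stationary and ergodic. By Lemma 5, its absolute value is at most $C\sum_{s\le j<t}\xi_j^8$. Kingman's theorem gives $U(0;0,T)/T\to\mu$ for a finite constant $\mu$.

By Lemma 5(b),
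$$U(0;1,T-1)-C(x^2+\xi_0^8+\xi_{T-1}^8)\le U(x;0,T)\le U(0;-1,T+1)+C(x^2+\xi_{-1}^8+\xi_T^8).$$
Hence $U(x_T;0,T)/T\to\mu$ in probability for deterministic $x_T=O(T^{1/4})$.

For $h\ge0$, let $U_T^h$ be the maximum of $\mathcal L(\gamma)-\int(\gamma-h)^2$ over paths from $(T^{1/4},0)$ to $(T^{1/4},T)$. By spatial stationarity it has the law of $U(T^{1/4}-h;0,T)$. Thus $(U_T^h-U_T^0)/T\to0$ in probability. Every path $\rho$ attaining $U_T^0$ is a candidate for $U_T^h$, so for $h>0$,
$$\frac1T\int_0^T\rho\le\frac h2+\frac{U_T^h-U_T^0}{2hT}.\tag{3.10}$$

Let $\Gamma^+$ and $\Gamma^-$ be the pointwise supremum and infimum of all tempered ground states. By Lemma 5(c), optimality can be tested on countably many compact sets of paths, so it is a Borel condition. The projection theorem then makes $\Gamma^\pm$ measurable on the completed probability space. Both processes are stationary and ergodic by (F1), and integrable by (3.9).

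For large $T$, (3.9) shows that $T^{1/4}$ exceeds $\Gamma^+(0)$ and $\Gamma^+(T)$. If $\rho$ attains $U_T^0$ and $\pi$ is a tempered ground state, then $\pi\vee\rho$ also attains $U_T^0$, by (3.7). By separability, $\Gamma^+$ is the supremum of countably many tempered ground states. Iteration and monotone convergence therefore give (3.10) with $\Gamma^+$ in place of $\rho$.

The ergodic theorem now gives $\mathbb E\Gamma^+(0)\le h/2$ for every $h>0$. By the flip symmetry in (F1), $\Gamma^-(0)$ has the law of $-\Gamma^+(0)$. Hence $\mathbb E[\Gamma^+(t)-\Gamma^-(t)]\le0$ for every $t$. All tempered ground states thus agree at rational times, and so everywhere. Stationarity, symmetry and the moment bounds follow as well.

**Absence of atoms.** Fix $z$. We show that, almost surely, no path of finite length spends positive time at $z$. Stationarity and Fubini's theorem then give $\mathbb P(\Gamma(0)=z)=0$.

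Fix a rational interval $[s,t]$ inside some $[j,j+1]$. For $m\ge2$ and $\theta\in(0,1)$, put
$$\lambda=\frac{t-s}m,\quad t_i=s+(i+\theta)\lambda,\quad\chi_{ik}=\lambda^{-1/3}\mathcal L(z,t_i;z,t_k),\quad\zeta_i=\sup_{k>i}\frac{|\chi_{ik}|}{\sqrt{k-i}}.$$
By (F1), the law of this array does not depend on $m$ or $\theta$. Moreover, $\chi_{ik}$ is $(k-i)^{1/3}$ times a Tracy–Widom variable, so $\zeta_i$ has all moments. Call $\theta$ *good* if
$$\sum_{0\le i<m-1}\chi_{i,i+1}\le-m,\qquad\sum_{0\le i<m}\zeta_i^2\le C_2m,\qquad\text{where }C_2=2\mathbb E\zeta_0^2.$$
By the ergodic theorem, each $\theta$ is good with probability tending to one. Almost surely, the good $\theta$ therefore have measure greater than $1/2$ for infinitely many $m$.

Suppose that a path $\gamma$ equals $z$ on at least a fraction $1-\eta$ of $[s,t]$. For each such $m$, Markov's inequality supplies a good $\theta$ with $\gamma(t_i)\ne z$ for at most $2\eta m$ indices $0\le i<m$. Partition $[s,t]$ at the remaining $t_i$. This deletes at most $4\eta m$ steps $(i,i+1)$ and inserts longer steps of total size at most $4\eta m$. By the Cauchy–Schwarz inequality, the partition sum is at most
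$$\lambda^{1/3}m\big(-1+4\sqrt{C_2\eta}\big)+O(1),$$
where the two end pieces are bounded using (3.3). For small enough $\eta$, this tends to $-\infty$. Lebesgue's density theorem finishes the proof. ∎

The three building blocks combine into the following invariance principle.

**Proposition 8.** Let $N=N_n\to\infty$, $R=R_n\to\infty$ be integers, and let $\varepsilon_n\to0$. Suppose that, with probability tending to one, $\pi_n$ is optimal on $[-R,R]$ for a potential with error $\varepsilon_n$ and satisfies $|\pi_n(\pm R)|\le\varepsilon_nw(R)$. Then there is a coupling in which $\pi_n\to\Gamma$ locally uniformly in probability.

*Proof.* Use the coupling (F3), and generate all other variables from their conditional laws given the Brownian motions. Suppose that for some $T,\beta>0$,
$$\mathbb P\Big(\max_{[-T,T]}|\pi_n-\Gamma|>\beta\Big)>3\beta\tag{3.11}$$
along a subsequence. We may assume that $\mathcal L_N\to\mathcal L$ almost surely along it. By Lemma 4, there is a $K$ such that, for every $N$, with probability at least $1-\beta$,
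$$\xi_j^8\le K(1+|j|)^{1/3}\quad\text{for all }j.$$
With probability at least $\beta$, this bound, the event in (3.11) and the hypotheses hold together for infinitely many $n$. Along those $n$, Lemma 6 gives $\limsup|\pi_n(i)|\le CK^3(1+|i|)$ for each $i$. By Lemma 7 and (3.9), a further subsequence converges to a tempered ground state. This must be $\Gamma$, contradicting the event in (3.11). ∎

## 4 A Last Passage Interpretation of Modal Regression

We now verify the hypotheses of Proposition 8 for the jump locations of $f_{\mathbf z,\sigma}$. Passing to Brownian lines by strong approximation follows Bodineau and Martin (2005) and Baik and Suidan (2005). The assumptions of Theorem 2 are in force, and constants may depend on $p,\phi,M,x_0$.

### 4.1 Consistency

**Lemma 9.** On every compact subset of $(0,1)$, $f_{\mathbf z,\sigma}\to f^\star$ uniformly in probability.

*Proof.* Fix a grid level $y$. Symmetrization and Doob's inequality, with the observations ordered by $X_i$, give
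$$\mathbb E\sup_I\Big|\sum_i\phi\Big(\frac{Y_i-y}\sigma\Big)\mathbf 1_{\{X_i\in I\}}-n\,\mathbb E\Big[\phi\Big(\frac{Y-y}\sigma\Big)\mathbf 1_{\{X\in I\}}\Big]\Big|\le C\sqrt{n\sigma},$$
where $I$ ranges over intervals. There are $O(1/\sigma)$ levels, and the level sets of each $f\in\mathcal H$ are intervals. Hence
$$\mathbb E\sup_{f\in\mathcal H}|\mathcal R_n^\sigma(f)-\mathbb E\mathcal R_n^\sigma(f)|\le C(n\sigma^3)^{-1/2}\to0.$$
By uniform continuity, $\mathbb E\mathcal R_n^\sigma(f)$ differs from $\mathcal R(f)=\int p(x,f(x))\,dx$ by $o(1)$, uniformly on $\mathcal H$. Comparison with $\sigma\lceil f^\star/\sigma\rceil\in\mathcal H$ gives $\mathcal R(f_{\mathbf z,\sigma})\to\mathcal R(f^\star)$ in probability.

For each $\eta>0$, compactness bounds $p(x,f^\star(x))-p(x,y)$ away from zero on $\{|y|\le M,\ |y-f^\star(x)|\ge\eta\}$. Thus $f_{\mathbf z,\sigma}\to f^\star$ in Lebesgue measure, in probability. Monotonicity and the continuity of $f^\star$ make this convergence locally uniform. ∎

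### 4.2 Proof of Theorem 2

Put
$$N=\big\lfloor(\delta_n/2\sigma)^{3/2}\big\rfloor,\qquad v=n\sigma^2a\|\phi\|_2^2/b.$$
By (2.1), $N\to\infty$ and $\ell_n\to0$. The definition of $\delta_n$ and (2.1) also give
$$\frac{n\sigma^4\kappa}{2b\sqrt v}\sim\frac1{4N^2},\qquad\sigma N^{4/3}\to0,\qquad\frac{N^{2/3}\log n}{\sqrt v}\to0,\qquad N^2\sigma^{3/2}\sqrt{\log n}\to0.\tag{4.1}$$
Indeed, the last three quantities have orders $n^{-1/3}/\sigma$, $\log n/(n^{2/3}\sigma^2)$ and $(\log n/(n\sigma^3))^{1/2}$.

**Step 1: local coordinates.** By Lemma 9, choose $r_n\to0$ so slowly that $r_n/\ell_n\to\infty$, $r_n^2\ge\sigma$, and, with probability tending to one,
$$|f_{\mathbf z,\sigma}-f^\star|\le r_n^2\quad\text{on a fixed neighborhood of }x_0.\tag{4.2}$$
Set $I=[x_0-2r_n/b,\ x_0+2r_n/b]$ and $R=\lfloor r_n/(N\sigma)\rfloor$, so that $R\to\infty$.

Let $y_0$ be a grid level nearest to $f^\star(x_0)$, and put $y_k=y_0+k\sigma$. For $|k|\le RN$, define $\bar x_k\in I$ by $f^\star(\bar x_k)=y_k+\sigma/2$. Introduce the coordinate
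$$u(x)=\frac b{a\sigma}\int_{\bar x_0}^xp(x',f^\star(x'))\,dx',\qquad u_k=u(\bar x_k).$$
The derivative of $f^\star-\sigma u$ is $O(|x-x_0|)$. Therefore
$$|f^\star(x)-y_0-\sigma/2-\sigma u(x)|\le C(|x-x_0|+\sigma)^2,\qquad x\in I,\tag{4.3}$$
and in particular $|u_k-k|\le C\sigma k^2$. Since $\sigma|k|\le r_n$,
$$\sigma k^2N^{-2/3}\le C\max\{\sigma N^{4/3},r_n\}\,w(k/N)=o(1)\,w(k/N).\tag{4.4}$$

Let $\hat x_k=\sup\{x:f_{\mathbf z,\sigma}(x)\le y_k\}$. On the event (4.2), $|\hat x_k-\bar x_k|\le Cr_n^2$, so $\hat x_k\in I$. Define
$$\tau_k=u(\hat x_k),\qquad\pi_n(k/N)=\frac{\tau_k-k}{2N^{2/3}}.$$
This is a path on $[-R,R]$. At $k=\pm RN$ we have $|\tau_k-k|\le Cr_n^2/\sigma\le C\sigma k^2$. Thus (4.4) gives $|\pi_n(\pm R)|=o(w(R))$.

For $u\in u(I)$, let
$$S_k(u)=\sum_i\phi\Big(\frac{Y_i-y_k}\sigma\Big)\mathbf 1_{\{X_i\in I,\ u(X_i)\le u\}}.$$
Moving the interior jumps while keeping them ordered and keeping $\tau_{\pm RN}$ fixed produces another member of $\mathcal H$. Hence $(\tau_k)$ maximizes
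$$\sum_{|k|<RN}(S_k-S_{k+1})(\tau_k)\tag{4.5}$$
among nondecreasing sequences with these endpoints.

**Step 2: mean and variance.** The number of $X_i$ in $I$ is within total variation distance $\mathbb P(X\in I)\to0$ of a Poisson variable with the same mean (Barbour and Hall, 1984). With probability tending to one, we may thus identify these observations with a Poisson process of intensity $np$ on $I\times\mathbb R$. For that process the $S_k$ are independent and have independent increments.

Write $x$ for the point with coordinate $u$, and put $D_k(u)=1+|u-u_k|$. All estimates below are uniform in $k$ and $u\in u(I)$. In the relevant shrinking neighborhood,
$$\partial_yp(x,y)=-(\kappa+o(1))(y-f^\star(x)),\qquad f^\star(x)-f^\star(\bar x_k)=(1+o(1))\,\sigma(u-u_k).$$
The variance of $S_k$ per unit of $u$ is consequently
$$v_k(u)=\frac{n\sigma^2a}b\int\phi(\zeta)^2\,\frac{p(x,y_k+\sigma\zeta)}{p(x,f^\star(x))}\,d\zeta=v\big(1+O(\sigma^2D_k^2)\big).\tag{4.6}$$
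Using the symmetry of $\phi$, we similarly obtain
$$\begin{aligned}\frac d{du}\mathbb E(S_k-S_{k+1})&=\frac{n\sigma^2a}b\int\phi(\zeta)\,\frac{p(x,y_k+\sigma\zeta)-p(x,y_{k+1}+\sigma\zeta)}{p(x,f^\star(x))}\,d\zeta\\&=-\frac{n\sigma^4\kappa}b\big(u-u_k+o(D_k)\big).\end{aligned}$$
Integrating and applying (4.1) gives
$$v^{-1/2}\,\mathbb E(S_k-S_{k+1})(u)=\mathrm{const}_k-\frac{(u-u_k)^2+o(D_k^2)}{4N^2}.\tag{4.7}$$

**Step 3: strong approximation.** We use the following theorem of Sakhanenko (1984). Let $\zeta_1,\dots,\zeta_m$ be independent and centered, with $\lambda\mathbb E[|\zeta_i|^3e^{\lambda|\zeta_i|}]\le\mathbb E\zeta_i^2$ for some $\lambda>0$. They can be coupled with independent centered normal variables $\eta_i$ of the same variances so that, for an absolute $c>0$,
$$\mathbb E\exp\Big(c\lambda\max_j\Big|\sum_{i\le j}(\zeta_i-\eta_i)\Big|\Big)\le1+\lambda\Big(\sum_i\mathbb E\zeta_i^2\Big)^{1/2}.$$

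Divide $u(I)$ into at most $n$ cells with lengths between $1/v$ and $2/v$. The increment of $S_k$ over a cell is compound Poisson, with bounded jumps, a bounded expected number of jumps, and variance bounded away from zero. The theorem therefore applies to the centered increments with a fixed $\lambda$.

Apply it independently for each $k$, and interpolate the normal sums by Gaussian bridges. By Poisson and Gaussian tail bounds, all oscillations within cells are $O(\log n)$ with probability tending to one. A union bound over $k$ yields independent standard Brownian motions $B_k$ such that, with probability tending to one,
$$\max_k\sup_u\Big|S_k(u)-\mathbb ES_k(u)-\int_{\min u(I)}^u\sqrt{v_k}\,dB_k\Big|\le C\log n.\tag{4.8}$$
Extend the $B_k$ independently to all $u\in\mathbb R$ and $k\in\mathbb Z$.

By (4.6), for $j\in\{k,k+1\}$ the integral $\int_{u_k}^u(\sqrt{v_j/v}-1)\,dB_j$ has variance at most $C\sigma^4D_k^5$. Apply the Gaussian maximal inequality on dyadic ranges of $D_k$ and take a union bound. With probability tending to one, all these integrals are bounded in absolute value by
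$$C\sigma^2D_k^{5/2}\sqrt{\log n}\le C\sigma^{3/2}D_k^2\sqrt{\log n}=o(D_k^2/N^2).\tag{4.9}$$
Here we used $\sigma D_k\le C$ and (4.1).

**Step 4: the potential.** Write $u=k+2N^{2/3}z$ and $d_k=(u_k-k)/(2N^{2/3})$. Combining (4.7)–(4.9) with (4.1) gives
$$N^{-1/3}v^{-1/2}(S_k-S_{k+1})(u)=N^{-1/3}(B_k-B_{k+1})(u)-N^{-1}V(k/N,z)+\mathrm{const}_k,$$
where the random constants do not depend on $u$, and
$$|V(k/N,z)-(z-d_k)^2|\le o(1)\big(1+(z-d_k)^2\big).$$
By (4.4), $|d_k|\le o(1)\,w(k/N)$. Hence $V$ satisfies (3.2) with a deterministic error $\varepsilon_n\to0$. Set $V(t,z)=z^2$ wherever it has not been defined.

Every path with the endpoints of $\pi_n$ has all its $\tau_k$ in $u(I)$. By (3.1), its weight equals $N^{-1/3}v^{-1/2}$ times (4.5), plus a constant. So $\pi_n$ is optimal, and Proposition 8 gives $\pi_n\to\Gamma$.

**Step 5: back to the estimator.** Let $x=x_0+\ell_nt$ with $|t|\le T$. Then $u(x)/N\to t$ uniformly. We have $f_{\mathbf z,\sigma}(x)=y_k$ for the index $k$ with $\tau_{k-1}<u(x)\le\tau_k$. Since $\pi_n$ is locally bounded in probability and $(\tau_k)$ is monotone, $k/N\to t$ uniformly in probability. By (4.3),
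$$f^\star(x)-f_{\mathbf z,\sigma}(x)=\sigma\big(u(x)-k+\tfrac12\big)+O(\ell_n^2).$$
Finally, $\delta_n\sim2\sigma N^{2/3}$ and $\ell_n^2/\delta_n\asymp\sigma N^{4/3}\to0$. After division by $\delta_n$, the error thus lies between $\pi_n((k-1)/N)-o_{\mathbb P}(1)$ and $\pi_n(k/N)+o_{\mathbb P}(1)$. Both bounds converge uniformly to $\Gamma(t)$. The last assertion of the theorem follows from the symmetry of $\Gamma(0)$. ∎

### 4.3 Some Remarks

*Why the bandwidth cancels.* Heuristically, a displacement $\delta$ sustained over a distance $\ell$ costs $n\sigma\ell\delta^2$ for leaving the mode and $\sqrt n\,\delta^2/\ell$ for bending the path. These costs balance at $\ell\asymp\ell_n$. Reducing $\sigma$ therefore makes the estimator pool information over a longer range of $x$. Over that range it crosses $N\asymp\ell_n/\sigma$ levels and wanders by $N^{2/3}$ of them. The product $\sigma N^{2/3}$ has order $n^{-1/6}$ for every $\sigma$.

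*Non-monotone targets.* Suppose that $f^\star$ is smooth, with $(f^\star)'>-\Lambda$ for a known $\Lambda$. One can apply the estimator to $(X_i,Y_i+\Lambda X_i)$ and then subtract $\Lambda x$. Theorem 2 and Corollary 3 hold with $b=(f^\star)'(x_0)+\Lambda$.

*The ends of the plateau.* The upper end cannot be raised, since for $\sigma\gg n^{-1/6}$ rounding alone causes errors of order $\sigma$. We have not proved that the lower end is sharp. We expect a curvature bias of order $\ell_n^2\asymp(\sqrt n\,\sigma)^{-1}$, which reaches $n^{-1/6}$ at $\sigma=n^{-1/3}$.

## 5 Conclusions

For isotonic modal regression on a grid, all bandwidths in a polynomially wide range give the same limiting error distribution. Within that range, the bandwidth affects only the correlation length of the error. The limit is the unique tempered ground state of the directed landscape in a quadratic well, and its symmetry permits inference without estimating bias or variance.

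The theorem describes this particular estimator and does not rule out faster methods that exploit smoothness in $x$. Its proof uses a scalar covariate and the independence of distinct grid levels. The Gaussian kernel of correntropy-based regression makes those levels dependent. We conjecture that the same plateau and limit process appear in that case.
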